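# A Short Proof of the Mistake Bound for Inverse Reinforcement Learning in Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the ellipsoid algorithm for Contextual Inverse Reinforcement Learning (COIRL). Korsunsky et al. [2019] showed that, with $d$-dimensional contexts and $k$ features, it fails to be $\epsilon$-optimal in only $O(d^2k^2\log(dk/\epsilon))$ rounds. Their proof quotes its hardest step, the volume lemma for central cuts. We give a short proof that includes this step. In suitable coordinates, the retained half-ellipsoid is enclosed by an ordinary ball, and the inclusion reduces to the inequality $x/s^2\le x$ for $x\ge0$ and $s\ge1$. The proof applies to the unmodified algorithm and gives the slightly stronger bound $2d^2k^2\log(4e/\epsilon)$.

## 1 Introduction

Suppose that an agent proposes treatments to a sequence of patients under the supervision of a clinician. The right objective depends on the patient, in a way that the agent does not know. Whenever a proposal is noticeably worse than the best one, the clinician demonstrates what should have been done. How many demonstrations can be needed?

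Korsunsky et al. [2019] formalized this question in contextual Markov decision processes [Hallak et al., 2015]. Their main result (their Theorem 1) bounds the number of demonstrations requested by an ellipsoid algorithm when the reward is linear in the context. Its proof follows Amin et al. [2017]: a neighborhood of the true parameter survives every cut, while every cut reduces the volume of the ellipsoid. Both papers cite the second fact. Its usual proof constructs an explicit ellipsoid around a half-ball, checks a quadratic inequality, and estimates the product of the semi-axes [Bubeck, 2015, Saxena, 2017].

We keep the comparison of volumes and shorten the work behind it. Two of the ideas that we use are classical. Shrinking the initial body toward the solution is a standard device for cutting-plane methods [Bubeck, 2015, proof of Theorem 2.1]. Stretching space along the cut is due to Shor [1977], and the resulting family of enclosing ellipsoids, with its volume ratio, appears in the generalized ellipsoid method of Stetsyuk et al. [2018]. Our contribution is the one-line verification of the enclosure, Eq. (2), and the short, complete proof of the mistake bound that it gives.

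## 2 Problem formulation and notation

**Contextual MDPs:** We fix finite state and action spaces, a transition kernel, an initial distribution, a discount factor $\gamma\in[0,1)$, and state features $\phi(\cdot)\in[0,1]^k$. A policy $\pi$ has normalized feature expectations

$$\mu(\pi)=\frac{1-\gamma}{k}\,\mathbb E_\pi\Big[\sum_{h\ge0}\gamma^h\phi(s_h)\Big].$$

We use only the property $\|\mu(\pi)\|_1\le1$, which is the convention of Korsunsky et al. [2019]. Under a normalization with $\|\mu(\pi)\|_1\le L$, replace $\epsilon$ by $\epsilon/L$ in the results below.

A context is a probability vector $c\in\mathbb R^d$. Under a reward mapping $W\in\mathbb R^{d\times k}$, the value of $\pi$ in context $c$ is $c^TW\mu(\pi)$. We put $n=dk$ and identify $d\times k$ matrices with vectors in $\mathbb R^n$. This value is then $\langle W,c\odot\mu(\pi)\rangle$, where $c\odot\mu$ is the flattened outer product. Note that $\|c\odot\mu\|_1=\|\mu\|_1$.

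**Inverse reinforcement learning:** The true mapping $W^*$ is an unknown point of the cube $\Theta_0=[-1,1]^n$. In round $t$, the agent sees a context $c_t$, which may be chosen adversarially, and plays a policy $\pi_t$. Let $\pi_t^*$ be the expert's policy, which is optimal for $c_t$ under $W^*$, and set

$$a_t=c_t\odot\big(\mu(\pi_t^*)-\mu(\pi_t)\big),\qquad\text{so that}\qquad\|a_t\|_1\le2.$$

The agent's loss in value is $\langle W^*,a_t\rangle$. We call the round a *mistake* if this loss exceeds $\epsilon$, and in that case the expert reveals $\mu(\pi_t^*)$. The loss is never more than $2$, so we assume $0<\epsilon\le2$. Logarithms are natural.

## 3 Methods

In this section we recall the algorithm and state its guarantee. The proof is in Appendix A.

### 3.1 The ellipsoid algorithm for COIRL

The agent keeps an ellipsoid of candidate mappings and plans with its center. After a mistake, it discards half of the ellipsoid and passes to the minimum volume enclosing ellipsoid (MVEE) of the other half.

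> **Algorithm 1** [Korsunsky et al., 2019]
>
> Set $\Theta_1=\mathrm{MVEE}(\Theta_0)$. For $t=1,2,\dots$:
>
> 1. Receive $c_t$. With $W_t$ the center of $\Theta_t$, play any $\pi_t\in\arg\max_\pi c_t^TW_t\,\mu(\pi)$.
> 2. After a mistake, set $\Theta_{t+1}=\mathrm{MVEE}\big(\{\theta\in\Theta_t:\langle\theta,a_t\rangle\ge\langle W_t,a_t\rangle\}\big)$.
> 3. Otherwise, set $\Theta_{t+1}=\Theta_t$.

**Theorem 1.** *For every $W^*\in\Theta_0$ and every sequence of contexts, Algorithm 1 makes at most*

$$2d^2k^2\log\frac{4e}{\epsilon}$$

*mistakes. In particular, it is $\epsilon$-optimal in all but $O(d^2k^2\log(dk/\epsilon))$ rounds.*

The last sentence is the theorem of Korsunsky et al. [2019]. In our copy of their statement, the logarithm is misprinted as $\log(k/d)$, which omits $\epsilon$ and vanishes at $d=k$. Their argument is that of Amin et al. [2017] in dimension $n=dk$, and it gives $2n(n+1)\log(4\sqrt n/\epsilon)$.

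## 4 Discussion

The simplest complete earlier proof that we know combines the argument of Amin et al. [2017] with the textbook proof of the volume lemma. The latter turns the *old* ellipsoid into a ball and determines the center and two semi-axes of the new one. Even when these are supplied in advance, one must verify the identity

$$\Big(\frac{n+1}{n}\Big)^2\Big(x-\frac1{n+1}\Big)^2+\frac{n^2-1}{n^2}\|y\|_2^2=\frac{n^2-1}{n^2}\big(x^2+\|y\|_2^2\big)+\frac1{n^2}+\frac{2(n+1)}{n^2}\,x(x-1). \tag{1}$$

One must then bound its right side, estimate $\frac n{n+1}\big(\frac{n^2}{n^2-1}\big)^{(n-1)/2}$, and treat $n=1$ separately.

We make the *enclosing* ellipsoid a ball instead, and describe it by the endpoints of a diameter. A difference of two squares replaces Eq. (1). The volume estimate becomes $\cosh u\le e^{u^2/2}$, and no dimension is exceptional. The proof never computes an MVEE or updates a matrix, and it still attains the standard contraction factor $e^{-1/(2n)}$.

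The rest of the argument is also shorter. The earlier proofs show that $W^*$ survives, then that a neighborhood of it survives, and then intersect this neighborhood with $\Theta_0$ and inscribe a smaller body. We follow a single cube, using the single inequality (3). Measuring this cube directly is also what removes $dk$ from the logarithm.

Recent work on online inverse optimization gives strong regret bounds for other learners [Sakaue, 2026, Cai et al., 2026, Gupta et al., 2026]. These bounds do not imply Theorem 1. They concern different algorithms, and a regret bound $R$ by itself limits the number of mistakes only to $R/\epsilon$. Finally, Korsunsky et al. [2019] also treat a variant with sampled trajectories. It needs an additional concentration argument, which we do not revisit.

## A Proof of Theorem 1

**Lemma 1.** *If an ellipsoid $E\subset\mathbb R^n$ is cut by a hyperplane through its center, then each half lies in an ellipsoid of volume at most $e^{-1/(2n)}\operatorname{vol}E$.*

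**Proof.** Let $s=e^{1/n}$. Invertible affine maps preserve ellipsoids, their centers, and ratios of volumes. Map $E$ to the unit ball, rotate, and stretch the first coordinate by $s$, so that

$$E=\{(x,y)\in\mathbb R\times\mathbb R^{n-1}:\ x^2/s^2+\|y\|_2^2\le1\}$$

and the given half is its part with $x\ge0$. On this half we have $0\le x\le s$ and $x/s^2\le x$, so

$$\|y\|_2^2\ \le\ 1-\frac{x^2}{s^2}\ =\ (s-x)\Big(\frac1s+\frac{x}{s^2}\Big)\ \le\ (s-x)\Big(\frac1s+x\Big). \tag{2}$$

The inequality $\|y\|_2^2\le(s-x)(1/s+x)$ defines the ball $B$ whose diameter is the segment $[-1/s,\,s]$ of the $x$-axis. Its radius is $(s+1/s)/2=\cosh(1/n)$, while $E$ has semi-axes $s,1,\dots,1$. A termwise comparison of power series gives $\cosh u\le e^{u^2/2}$, and hence

$$\frac{\operatorname{vol}B}{\operatorname{vol}E}=\frac{\cosh^n(1/n)}{s}\le e^{1/(2n)-1/n}=e^{-1/(2n)}.\qquad\blacksquare$$

**Proof of Theorem 1.** Let $K=(1-\frac\epsilon4)W^*+\frac\epsilon4\Theta_0$. This is an axis-parallel cube of side $\epsilon/2$ that contains $W^*$. By convexity, $K\subseteq\Theta_0\subseteq\Theta_1$. If round $t$ is a mistake, then $a_t\ne0$, and every $\theta\in K$ satisfies

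$$\langle\theta,a_t\rangle\ \ge\ \langle W^*,a_t\rangle-\frac\epsilon2\|a_t\|_1\ >\ 0\ \ge\ \langle W_t,a_t\rangle. \tag{3}$$

The last inequality holds because $\pi_t$ is optimal under $W_t$. Thus no cut removes a point of $K$, and $K\subseteq\Theta_t$ for all $t$.

The Euclidean ball of radius $\sqrt n$ about the origin contains $\Theta_0$ and lies in the $\ell_1$ ball of radius $n$. Therefore $\operatorname{vol}\Theta_1\le(2n)^n/n!\le(2e)^n$. By Lemma 1 and the minimality of the MVEE, each mistake multiplies the volume of the ellipsoid by at most $e^{-1/(2n)}$. After $M$ mistakes, we therefore have

$$(\epsilon/2)^n=\operatorname{vol}K\le e^{-M/(2n)}(2e)^n,$$

that is, $M\le2n^2\log(4e/\epsilon)$. $\blacksquare$
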